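# Minimax Rates for Event Studies with Functional Data: The Case of Fractional Brownian Market Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison of electricity price curves before and after Germany's nuclear phaseout is confounded by drifting market factors such as fuel prices. We study how accurately the effect at a given demand and temperature can be determined when $d$ such factors enter the mean nonparametrically. The factors are fractional Brownian motions of known index $H$ with an unknown Lipschitz trend. We assume Hölder smoothness of known order, an effect that does not depend on the factors, and days that are independent given the factors. We obtain the minimax rate of estimation and testing for every number of observations per curve. It is exact for $Hd<2$, apart from two critical values, and exact up to logarithms otherwise. There are three regimes. Below a threshold between 1 and 2, which differs for sparse and dense curves, the factors do not affect the rate. Between this threshold and $Hd=2$ a slower rate appears, attained by matching blocks of days across the whole sample. For $Hd\ge2$ a short, regression-adjusted event window is optimal up to logarithms, and the rate no longer depends on $d$. For sufficiently smooth means we also find the minimax rate without factor data. On a subrange of the middle regime that includes three Brownian factors and twice differentiable means, and under further moment and design conditions, we give an asymptotically normal studentized test statistic.

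*Keywords:* electricity spot prices, event study, fractional Brownian motion, matching, minimax rate, sparse functional data.

## 1. Introduction

Germany's closure of a large part of its nuclear capacity in March 2011 is a natural experiment without a control group. Its effect on electricity prices has to be read off a comparison of later with earlier days, and the prices of gas, coal and CO$_2$ allowances moved in the meantime.

Liebl (2019a) treats hourly electricity prices as sparse functional data and tests for a price effect at given values of demand and temperature. Citing the curse of dimensionality, he leaves the three resource prices out of the nonparametric model and relies on an event study, that is, on short time windows around the event. His limit theory concerns a model in which these prices are absent. Two questions therefore remain. How small an effect can be detected when they are present? And are short windows the right way to deal with them?

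To answer these questions we put the factors into the model. For days $i=\pm1,\dots,\pm n$ and hours $j=1,\dots,m$, let

$$Y_{ij}=\mu(x_{ij},S_i)+D_i\,\tau(x_{ij})+X_i^c(x_{ij})+\epsilon_{ij},\qquad D_i=1\{i>0\}.\tag{1.1}$$

Here $x_{ij}=(U_{ij},Z_i)\in[0,1]^2$ holds hourly demand and daily temperature, $X_i^c$ is a centered random curve, and $\epsilon_{ij}$ is noise. The functions $\mu$ and $\tau$ are unknown and $\beta$-Hölder. The observed factors $S_i=S(i/n)\in\mathbb R^d$ follow a fractional Brownian motion with Hurst index $H$ plus a Lipschitz trend; random walks correspond to $H=1/2$. Given the factors, the days are independent. At an interior point $x_0=(u_0,z_0)$ we want to estimate $\tau(x_0)$ and test

$$H_0:\ \tau(x_0)=0\quad\text{vs}\quad H_1:\ \tau(x_0)>0 .$$

No overlap condition is available for $S_i$. The two periods are comparable only where the later part of the factor path happens to come close to the earlier part. If each period is cut into $N$ blocks, the $p$th block after and the $q$th block before the event are close with probability of order $(p+q)^{-Hd}$. For $Hd<2$ this gives about $N^{2-Hd}$ close pairs. We show that their matching errors average out as if they were uncorrelated, although $\mu$ is fixed and the path need not be Markov. Combining this with a different block length for each resolution in $(u,z)$ yields the upper bound in Theorem 2.1. A multiscale lower bound matches it, up to logarithms if $Hd\ge2$ or if $Hd$ takes one of two critical values.

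For three Brownian factors and $\beta=2$ the minimax rate is $n^{-5/14}+(nm)^{-5/16}$. No procedure that leaves the factors out can improve on $n^{-1/4}$, however its windows are chosen.

Sparse-to-dense transitions for mean functions are due to Cai and Yuan (2011) and Zhang and Wang (2016); Dette and Hu (2026) treat spatially dependent curves. Covariate adjustments are studied by Jiang and Wang (2010) and Liebl (2019a, b). None of these papers has persistent confounders. Nonparametric regression on integrated regressors usually rests on recurrence (Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009), which fails for three random walks. Kennedy et al. (2024) give minimax rates for conditional effects with independent covariates and overlap. Hausman and Rapson (2018) discuss the pitfalls of discontinuity designs in time. Armstrong and Kolesár (2021) allow limited overlap, and Cho (2026) considers interrupted time series; both bound the worst-case bias given the design. Section 4.1 shows that conditioning on the design can cost a power of $n$ in our model. Huang (2026) gives minimax rates for a constant coefficient under spatial confounding.

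The value $Hd=2$ is the classical threshold for double points of the path (Dvoretzky, Erdős and Kakutani, 1950; Talagrand, 1998). Our proofs use local nondeterminism (Pitt, 1978) and a hitting argument of the kind in Biermé, Lacaux and Xiao (2009). The gain from averaging local errors resembles that of randomized quadrature (Bakhvalov, 1959).

Section 2 gives the estimator and the minimax results, and Section 3 a feasible test statistic. Section 4 specializes to the electricity market, and Section 5 discusses the limits of the theory. The formal assumptions and all proofs are in the Appendix.

## 2. Nonparametric two-sample inference with persistent factors

Write $Q=Hd$ and

$$v(b)=\frac1b+\frac1{mb^2},\qquad \bar k(b)=\frac{v(b)}{b^{2\beta}}.$$

The two summands of $v(b)/n$ are the orders of the two variance terms in Liebl (2019a) at bandwidth $b$. Thus $\bar k(b)$ is the number of days needed to bring the noise down to the smoothing bias $b^\beta$. Define $b_*$ and $h$ by $\bar k(b_*)=n$ and $\bar k(h)=nh^{1/H}$. Then

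$$b_*\asymp n^{-\frac1{2\beta+1}}+(nm)^{-\frac1{2\beta+2}},\qquad h\asymp n^{-\frac1{2\beta+1+1/H}}+(nm)^{-\frac1{2\beta+2+1/H}}.$$

The first is the usual optimal bandwidth. The second equals the distance that the factors travel in $\bar k(h)$ days. The estimator is built in three steps.

**Daily summaries.** Let $K$ be the uniform density on $[-1,1]^2$. Let $\pi(y)$ list the monomials of degree less than $\beta$, starting with 1. Put $M_0=\int\pi\pi^\top K$ and $K^*=e_1^\top M_0^{-1}\pi K$. For a point $x$ and a bandwidth $b'$ let

$$M_i(x)=\frac1{mb'^2}\sum_j(\pi\pi^\top K)\Big(\frac{x_{ij}-x}{b'}\Big),\qquad T_i(x)=\frac1{mb'^2}\sum_j(\pi K)\Big(\frac{x_{ij}-x}{b'}\Big)Y_{ij}.$$

Let $\hat M_P(x)$ be the average of $M_i(x)$ over the period $P\in\{A,B\}$, after or before the event. Let $\hat M_P^-$ be its inverse if $\lambda_{\min}(\hat M_P)\ge\lambda_{\min}(M_0)/(2L)$ and zero otherwise, where $1/L$ bounds the design densities from below. For a day $i$ in period $P$ set

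$$\hat R_i(b)=\int K^*(y)\,e_1^\top\hat M_P^-(x_0+by)\,T_i(x_0+by)\,dy,\qquad b'=\min(b,\,b_*\log^2n).$$

This is day $i$'s contribution to a pooled local polynomial estimator, smoothed again at bandwidth $b$. The inner fit corrects for different distributions of demand and temperature in the two periods.

**Matching weights.** Fix a block length $k\le n$ and let $N=\lfloor n/k\rfloor$. For $1\le p,q\le N$, the pair $(p,q)$ consists of the days $(p-1)k+1,\dots,pk$ and the days $-qk,\dots,-(q-1)k-1$. Over these $2k$ days, regress $D_i$ by least squares on all polynomials in $S_i$ of degree at most $\nu=\lceil\beta+2/H\rceil$. Call the residuals $D_i^\perp$. The pair is *accepted* if its factor values have diameter at most $(k/n)^H$ and

$$\max_i|D_i^\perp|\le1,\qquad\sum_i(D_i^\perp)^2\ge k/4 .$$

Its weights are $w_i^{pq}=D_i^\perp/\sum_{i'}(D_{i'}^\perp)^2$ on its days and zero elsewhere. They annihilate polynomials of degree $\nu$ in $S_i$ and satisfy $\sum_iw_i^{pq}D_i=1$. Let $w(k)$ be the average of $w^{pq}$ over the accepted pairs, and zero if there are none.

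**Combining resolutions.** Given bandwidths $b_l=2^{-l}b_0$ and weight vectors $w^l$, $l=0,\dots,l^*$, put

$$\hat\tau=\sum_i\hat\Lambda_i,\qquad\hat\Lambda_i=w_i^0\hat R_i(b_0)+\sum_{l=1}^{l^*}w_i^l\{\hat R_i(b_l)-\hat R_i(b_{l-1})\}.\tag{2.1}$$

* For $Q<2$ we use the *matching estimator*. It takes $b_0=h$, the largest $l^*$ with $b_{l^*}\ge b_*$, and $w^l=w(k_l)$ with $k_l=\lceil\bar k(b_l)/\omega^2\rceil$. In this section $\omega=1$.
* For $Q\ge2$ we use the *adjusted event window*. It takes $b_0=h$, $l^*=0$ and $w^0=w^{11}$ with $k=\lceil\bar k(h)\rceil$, whether or not this pair is accepted (with $0/0=0$).

Fine details of the price curve are noisy but only weakly confounded. This is why they are matched with longer blocks. The estimators use $\beta$, $H$ and $L$, and no other features of the model.

**Theorem 2.1 (Minimax rate).** *Consider model (1.1) with fractional Brownian factors, conditionally independent days and $\beta$-Hölder $\mu$ and $\tau$, as specified in Assumptions A1–A5 of the Appendix. Let $d\ge1$, $H\in(0,1)$, $\beta>0$ and $m=m_n\ge1$ be arbitrary, and set*

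$$r_n=b_*^\beta+h^{\beta+(1/H-d/2)_+}.$$

*(i) If $Hd\notin\{1+\frac1{2\beta+1},\,1+\frac1{\beta+1}\}$, then $\hat\tau-\tau(x_0)=O_p(r_n)$ uniformly over the model. At these two values the bound is $O_p(r_n\log^Cn)$ for a constant $C$.*

*(ii) Let $\underline r_n=r_n$ if $Hd<2$ and $\underline r_n=r_n/\log^2n$ otherwise. For every $\eta>0$ there is $c>0$ such that, for all large $n$, every test $\psi$ satisfies*

$$\sup_{\tau\equiv0}\mathbb E\psi+\sup_{\tau(x_0)\ge c\underline r_n}\mathbb E(1-\psi)\ge1-\eta .\tag{2.2}$$

Thresholding an estimator gives a test. Hence (i) is also an upper bound for testing, and (ii) is also a lower bound for estimation.

The term $b_*^\beta$ is the rate in a world without factors. Comparing exponents shows that $r_n\asymp b_*^\beta$ if and only if

$$Hd\le1+\frac1{\beta+1}\quad(m\text{ bounded}),\qquad Hd\le1+\frac1{2\beta+1}\quad(m\ge n^{1/(2\beta+1)}).$$

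Strictly below these thresholds, full nonparametric adjustment costs nothing in rate. Both thresholds exceed 1, so this regime includes transient factor paths. Above them, each further factor slows the rate until $Hd$ reaches 2. From then on $r_n\asymp h^\beta$ for every fixed $d$, and the curse of dimensionality stops.

The next theorem concerns event studies that do not use the factor data.

**Theorem 2.2 (Leaving the factors out).** *Assume A1–A5 and consider procedures based only on the data $(Y_{ij},x_{ij})$.*

*(i) For every $\beta$, $d$ and $m$, the bound (2.2) holds for such tests with $\underline r_n=n^{-H/(2H+1)}$.*

*(ii) If $\beta>1+2H$, one such estimator has error $O_p(n^{-H/(2H+1)})$ uniformly over the model. If $\beta=1+2H$, this holds with an additional factor $\log n$.*

For $\beta>1+2H$, the rate $r_n\le Cn^{-\beta/(2\beta+2+1/H)}$ is faster by a power of $n$. Leaving the factors out is then suboptimal for every $d$. For $H=1/2$, the rate in Theorem 2.2 is the familiar $n^{-1/4}$ for a jump in a noisily observed Brownian motion (see Bibinger, Neely and Winkelmann, 2019).

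## 3. A feasible test statistic

The constants in Theorem 2.1 are unknown. Shortening the blocks slightly makes the remaining confounding negligible against the noise, whose variance can be estimated by $\hat s^2=\sum_i\hat\Lambda_i^2$.

**Theorem 3.1 (Two-sample test statistic).** *Assume A1–A5 and the moment, design and nondegeneracy conditions A6. Let $\beta\ge1$ and $1+\frac1{\beta+1}<Hd<2$. Use the matching estimator with $\omega\to\infty$ and $\omega\le\log n$. Then, uniformly over the model and for every sequence $m=m_n$,*

$$\frac{\hat\tau-\tau(x_0)}{\hat s}\overset{d}{\longrightarrow}N(0,1),\qquad\hat s=O_p(\omega^{Hd-1}r_n).$$

The test that rejects for $\hat\tau/\hat s>z_{1-\alpha}$ has asymptotic level $\alpha$. It detects effects exceeding the minimax rate by an arbitrarily slowly growing factor, provided $\omega$ grows slowly enough. It needs no estimate of the covariance function of the curves, or of the trend or covariance of the factors.

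## 4. Application

We now take $\beta=2$, as in Liebl (2019a), and model the log prices of gas, coal and CO$_2$ allowances as correlated random walks with trend. Thus $H=1/2$ and $d=3$. This section compares rates and does not reanalyze the data.

### 4.1. Benchmark procedures

By Theorem 2.2, an event study that omits the three prices cannot detect effects of smaller order than $n^{-1/4}$.

A second benchmark uses the prices but requires its guarantees to hold conditionally on their path, as in fixed-design honest inference. The least favorable $\mu$ may then depend on the path. For a set of paths of probability close to one, effects of size $c\{n^{-1/3}+(nm)^{-2/7}\}$ cannot be detected uniformly in this sense. The proof is at the end of Section A.4.

### 4.2. Nonparametric adjustment

For Brownian factors and $\beta=2$, Theorem 2.1 gives the following rates.

| Factors | Minimax rate | Sparse-to-dense transition | Procedure |
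|---|---|---|---|
| $d\le2$ | $n^{-2/5}+(nm)^{-1/3}$ | $m\asymp n^{1/5}$ | matching |
| $d=3$ | $n^{-5/14}+(nm)^{-5/16}$ | $m\asymp n^{1/7}$ | matching |
| $d\ge4$ (up to logarithms) | $n^{-2/7}+(nm)^{-1/4}$ | $m\asymp n^{1/7}$ | adjusted event window |

The first row is the rate of Liebl (2019a, b), so two of the three prices could be added to his model without slowing it. With all three, matching beats both benchmarks by a power of $n$, and Theorem 3.1 applies.

## 5. Discussion

In model (1.1), the difficulty of a before-after comparison is governed by the product of the number of confounders and their persistence. Event windows become nearly optimal once $Hd\ge2$, provided the factors are adjusted for inside the window.

Several things are not settled here. We do not determine the logarithmic factors for $Hd\ge2$ or at the two critical values, and we do not adapt to unknown $\beta$ or $H$. All serial dependence is carried by the factors, which share one Hurst index and do not jump at the event. The effect may vary with demand and temperature but not with the factors. Finally, the polynomial degree and the acceptance rule were chosen for the proofs, and we make no claim about their performance in small samples.

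## Appendix: Assumptions and proofs

**A1 (Asymptotic scenario).** $n\to\infty$ and $m=m_n\ge1$ is arbitrary. The quantities $d$, $H$, $\beta$, $L\ge2$, a positive definite matrix $\Sigma$ and $x_0\in(0,1)^2$ are fixed.

**A2 (Factors).** $S(t)=V(t)+\Sigma^{1/2}W(t)$ on $[-1,1]$. The trend $V$ is deterministic and $L$-Lipschitz. The coordinates of $W$ are independent two-sided fractional Brownian motions with variance $|t|^{2H}$.

**A3 (Random design).** Put $e_{ij}=X_i^c(x_{ij})+\epsilon_{ij}$. Given $S$, the records $(x_{ij},e_{ij})_{j\le m}$ are independent over $i$. In period $P$, each $x_{ij}$ has a conditional density $p_P$ on $[0,1]^2$ that does not depend on $S$, is $L$-Lipschitz and lies in $[1/L,L]$. For $j\ne j'$ the conditional density of $(U_{ij},U_{ij'},Z_i)$ is at most $L$.

**A4 (Errors).** Given $S$ and the design of day $i$, each $e_{ij}$ has mean zero and variance at most $L$. Dependence within a day is unrestricted.

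**A5 (Smoothness).** The deterministic functions $\mu$ on $[0,1]^2\times\mathbb R^d$ and $\tau$ on $[0,1]^2$ satisfy $\|\mu\|_\beta,\|\tau\|_\beta\le L$. The norm bounds all derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta+1-\lceil\beta\rceil$, of the highest ones.

**A6 (For Theorem 3.1 only).** Given $S$, the joint density of $Z_i$ and up to four distinct $U_{ij}$ is at most $L$. Given also the design, $e_{ij}$ has fourth moment at most $L$, and the covariance matrix of $(e_{ij})_{j\le m}$ is at least $L^{-1}(I+\mathbf 1\mathbf 1^\top)$.

Constants $c,C>0$ depend only on the fixed quantities in A1, unless indicated otherwise. We argue along an arbitrary sequence of admissible laws, which gives uniformity. We write $\mathbb E_S$ for expectation given $S$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The definitions give, for large $n$,

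$$n^{-\frac1{2\beta+1}}\le b_*\le h\le Cn^{-\frac1{2\beta+2+1/H}},\qquad h/b_*\to\infty,\qquad\bar k(h)\ge h^{-2\beta-1}.$$

### A.1. Decomposition of the estimator

Define $R_i(b)$ and $\Lambda_i$ like $\hat R_i(b)$ and $\hat\Lambda_i$, with $\hat M_P^-$ replaced by the inverse of $M_P=\mathbb E_S\hat M_P\ge M_0/L$.

**Lemma A.1.** *In (2.1), let $b_{l^*}\ge b_*$ and let $2b_0$ be smaller than the distance from $x_0$ to the boundary. Let each $w^l$ be a function of $S$ with $\sum_i|w_i^l|\le C$, and suppose that either $w^l=0$ or $\sum_iw_i^lD_i=1$. Then*

$$\hat\tau-\tau(x_0)=\sum_l\sum_iw_i^lf_l(S_i)+\sum_i(\Lambda_i-\mathbb E_S\Lambda_i)-\sum_{l:\,w^l=0}\tau_l+O_p(b_{l^*}^\beta).\tag{A.1}$$

*The $f_l$ and $\tau_l$ are deterministic, and $\|f_0\|_\beta\le C$. For $l\ge1$ we have $\|f_l\|_\infty+|\tau_l|\le Cb_l^\beta$, and also $\|\nabla f_l\|_\infty\le Cb_l^{\beta-1}$ if $\beta>1$. The second term has conditional standard deviation at most $C\sum_l\|w^l\|_2\,v(b_l)^{1/2}$.*

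**Proof.** Since $b'\le b$,

$$|R_i(b)|\le\frac C{mb^2}\sum_j1\{|x_{ij}-x_0|_\infty\le2b\}\,|Y_{ij}|.\tag{A.2}$$

By A3 and A4, $\mathbb E_SR_i(b)^2\le C(mb^2+m^2b^3)/(m^2b^4)=Cv(b)$. Independence over days and Minkowski's inequality give the last assertion.

The conditional mean of $e_1^\top M_P(x)^{-1}T_i(x)$ is the integral of $\mu(x+b'y,S_i)+D_i\tau(x+b'y)$ against the kernel

$$e_1^\top M_P(x)^{-1}\pi(y)K(y)\,p_P(x+b'y).$$

This kernel differs from $K^*$ by $O(b')$, and both reproduce polynomials of degree less than $\beta$. Hence

$$\mathbb E_SR_i(b)=\mu_b(S_i)+D_i\tau_{[b]}+O(b'^{\beta+1}),\qquad\mu_b(s)=\iint K^*(y)K^*(y')\mu(x_0+by+b'y',s)\,dy\,dy',$$

with $\tau_{[b]}$ defined likewise. Taylor's theorem gives $|\mu_b-\mu(x_0,\cdot)|+|\tau_{[b]}-\tau(x_0)|\le Cb^\beta$. For $\beta>1$ it also gives $|\nabla\mu_b-\nabla_s\mu(x_0,\cdot)|\le Cb^{\beta-1}$.

Put $f_0=\mu_{b_0}$ and $f_l=\mu_{b_l}-\mu_{b_{l-1}}$, and define $\tau_l$ in the same way. Then $\sum_l\tau_l=\tau(x_0)+O(b_{l^*}^\beta)$. There are $O(\log n)$ levels, so the remainders $O(b'^{\beta+1})$ sum to $o(b_*^\beta)$.

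It remains to replace $R_i$ by $\hat R_i$. Whether or not the truncation is active, $\|\hat M_P^--M_P^{-1}\|\le C\|\hat M_P-M_P\|$. As above, $\mathbb E_S|T_i|\le C$ and $\mathbb E_S(\|M_i\|^2+|T_i|^2)\le Cv(b')$. Separate day $i$ from the other, independent, days in $\hat M_P-M_P$. This gives

$$\mathbb E_S|\hat R_i(b)-R_i(b)|\le C\{v(b')/n\}^{1/2}+Cv(b')/n\le Cb_*^\beta(b_*/b')^{1/2}.$$

The sum over the levels is at most $Cb_*^\beta\{1+(l^*+1)/\log n\}\le Cb_*^\beta$. ∎

### A.2. Matching along a fractional Brownian path

In this subsection time is measured in blocks and space in units of $g=(k/n)^H$. By self-similarity the path then has the form $\tilde S=\tilde V+\Sigma^{1/2}W$ on $[-N,N]$, where $\tilde V$ is $LN^{H-1}$-Lipschitz. Acceptance of $(p,q)$ implies $|\tilde S(p)-\tilde S(-q)|\le1$. Acceptance and the weights depend only on differences of factor values within the pair.

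We use a standard scale decomposition. With a $d$-dimensional white noise $\mathcal N$ on $\mathbb R\times(0,\infty)$, write

$$W(t)=c_H\iint\Big\{\chi\Big(\frac{t-u}r\Big)-\chi\Big(\frac{-u}r\Big)\Big\}r^{H-1}\,\mathcal N(du,dr).$$

The right side is Gaussian and $H$-self-similar with stationary increments, so it is a fractional Brownian motion. For $R\ge1$ let

$$W_R(t)=c_H\iint_{r\le R/2}\chi\Big(\frac{t-u}r\Big)r^{H-1}\,\mathcal N(du,dr),$$

and set $W_\infty=W$. For finite $R$ the process $W_R$ is stationary, its coordinates have variance $cR^{2H}$, and it is independent over time sets at distance $R$.

**Lemma A.2.** *(i) Let $1\le R\le\infty$, let $\varpi$ be a finitely supported signed measure of total mass zero, and let $\phi$ be smooth with compact support. Then*

$$\Big(\int\phi\,d\varpi\Big)^2\le C\operatorname{Var}\Big(\int W_R^{(1)}d\varpi\Big)\int|\hat\phi(\lambda)|^2(R^{-1}+|\lambda|)^{2H+1}d\lambda .$$

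*For a bump $\phi=\chi((\cdot-t)/s)$ of radius $s\le4R$, the last integral is at most $Cs^{-2H}$.*

*(ii) Let $\Xi_{pq}=\Sigma^{1/2}\{W_R(p)-W_R(-q)\}$. The indices are positive integers, restricted to $(R,2R]$ if $R<\infty$. For all $y,y'\in\mathbb R^d$,*

$$\mathbb P(|\Xi_{pq}-y|\le1,\ |\Xi_{p'q'}-y'|\le1)\le C(p\wedge p'+q\wedge q')^{-Q}(1+|p-p'|+|q-q'|)^{-Q}.$$

**Proof.** (i) By Plancherel's theorem the variance equals $c\int|\hat\varpi|^2F_R$, where

$$F_R(\lambda)=\int_0^{R/2}r^{2H}|\hat\chi(r\lambda)|^2dr\ge c(R^{-1}+|\lambda|)^{-2H-1}$$

because $\hat\chi(0)>0$. Apply the Cauchy–Schwarz inequality in the Fourier domain. The bound for bumps follows by scaling.

(ii) A bump at $p$ of radius $p+q$ shows that $\operatorname{Cov}(\Xi_{pq})\ge c(p+q)^{2H}I$. This settles the case of equal pairs. Otherwise we may assume by symmetry that $p'-p\ge|q-q'|$ and $p'>p$. A bump at $p'$ of radius $p'-p$ vanishes at $p$, $-q$ and $-q'$. So $\operatorname{Cov}(\Xi_{p'q'}\mid\Xi_{pq})\ge c(p'-p)^{2H}I$. Now bound the two Gaussian densities by their maxima. ∎

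Let $J$ be the number of accepted pairs. For each of the $2N$ blocks count the accepted pairs containing it, and let $\Gamma$ be the sum of the squared counts. Put $\bar w^2=16\Gamma/(kJ^2)$, with $\bar w=0$ if $J=0$. Accepted pairs have $|w_i^{pq}|\le4/k$, so $w=w(k)$ satisfies

$$\sum_i|w_i|\le8,\qquad\sum_iw_i^2\le\bar w^2,\qquad\max_iw_i^2\le\bar w^2/k.\tag{A.3}$$

The next lemma shows that the matching errors of a fixed function cancel.

**Lemma A.3 (Cancellation).** *Let $Q<2$ and $G_N=\sum_{t=1}^Nt^{-Q}$. For a deterministic measurable $f$ put $F=\min(\|f\|_\infty,\,g^\beta\|f\|_\beta)$. Then*

$$\mathbb EJ\le CN^{2-Q},\qquad\mathbb E\Gamma\le CN^{2-Q}G_N,\qquad\mathbb E\Big\{J\sum_iw_if(S_i)\Big\}^2\le CF^2N^{2-Q}G_N .$$

**Proof.** The first two bounds follow by summing Lemma A.2(ii) over equal pairs and over pairs that share a block. Here we use $\sum_{p,q\le N}(p+q)^{-Q}\le CN^{2-Q}$.

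For the third, let $\Phi_{pq}=\sum_iw_i^{pq}f(S_i)$ if $(p,q)$ is accepted and $\Phi_{pq}=0$ otherwise. The weights annihilate Taylor polynomials, so $|\Phi_{pq}|\le CF$. For two pairs put

$$p_1=p\wedge p',\quad q_1=q\wedge q',\quad p_2=1+|p-p'|,\quad q_2=1+|q-q'|,\quad s=\min(p_1,q_1,p_2,q_2).$$

We claim that

$$|\mathbb E\,\Phi_{pq}\Phi_{p'q'}|\le CF^2s^{-2}\,\mathbb P(\text{both pairs are accepted}).\tag{A.4}$$

This is clear for $s<8$, so let $s\ge8$. Let $\mathcal G$ be generated by the factor values in $(p,q)$ and the differences of factor values within $(p',q')$. Then $\Phi_{pq}$, the acceptance of $(p',q')$ and its weights are $\mathcal G$-measurable. Only the common location of the second pair remains random. Given $\mathcal G$, the point $\tilde S(p')$ is Gaussian with a covariance of the form $\sigma^2\Sigma$.

We bound $\sigma$ from below. The prediction error of $W^{(1)}(p')$ is $\int W^{(1)}d\varpi$ for a finitely supported $\varpi$, which has mass zero after an atom is added at time 0. Take the two bumps of radius $s/2$ at $p'$ and $-q'$. Their sum is 1 on the second pair and 0 on the first pair and at time 0. Its $\varpi$-integral is therefore 1, so one of the bumps has integral at least $1/2$. Lemma A.2(i) gives $\sigma\ge cs^H$.

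Taking the conditional expectation of $\Phi_{p'q'}$ replaces $f(g\,\cdot)$ by its convolution $f_\sigma$ with $N(0,\sigma^2\Sigma)$. Differentiate the Gaussian density, subtracting a Taylor polynomial of $f(g\,\cdot)$ if $F=g^\beta\|f\|_\beta$. In both cases

$$\|\nabla^{\nu+1}f_\sigma\|_\infty\le CF\sigma^{\beta-\nu-1}\le CFs^{-2}.$$

The weights of an accepted pair annihilate polynomials of degree $\nu$, have absolute sum at most 8, and sit on a set of diameter at most 1. Hence $|\mathbb E(\Phi_{p'q'}\mid\mathcal G)|\le CFs^{-2}$ on the event of acceptance. This proves (A.4).

Each quadruple $(p_1,q_1,p_2,q_2)\in\{1,\dots,N\}^4$ arises at most four times. By Lemma A.2(ii), the sum of (A.4) is at most

$$CF^2\sum(p_1+q_1)^{-Q}(p_2+q_2)^{-Q}(p_1^{-2}+q_1^{-2}+p_2^{-2}+q_2^{-2})\le CF^2N^{2-Q}G_N.\qquad∎$$

**Lemma A.4 (Number of matches).** *Let $Q<2$. There are constants $k_{\min}$ and $c_0>0$ such that, for all $k\ge k_{\min}$ and $y\ge1$,*

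$$\mathbb P(J\le y)\le C(y/N^{2-Q})^{c_0}.$$

**Proof.** *Step 1: a sufficient condition for acceptance.* Fix a continuous curve $\gamma:[0,1]\to\mathbb R^d$ with $\gamma(0)=0$ and $|\gamma|\le1/4$ on which no nonzero polynomial of degree at most $\nu$ vanishes identically. Any such curve through a finite unisolvent set will do. Suppose that $|\tilde S(p-1)-\tilde S(1-q)|\le\delta$. Suppose also that both increment paths

$$t\mapsto\tilde S(p-1+t)-\tilde S(p-1),\qquad t\mapsto\tilde S(1-q-t)-\tilde S(1-q)$$

are within $\delta$ of $\gamma$ on $[0,1]$.

Center the monomials at $\tilde S(p-1)$. For small $\delta$ and large $k$, their Gram matrix over the $2k$ days is at least $ckI$. Their inner products with $D_i-1/2$ are $O(\delta k)$, because the two blocks nearly cancel day by day. The fitted values of $D_i-1/2$ are thus $O(\delta)$, and $|D_i^\perp|=1/2+O(\delta)$. The diameter is at most $1/2+4\delta$. So we can fix $\delta$ and $k_{\min}$ such that the pair is accepted.

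*Step 2: separating scales.* For $R=8^l$ write $W(t)=W_R(t)-W_R(0)+W^R(t)$. The smooth process $W^R$ collects the scales $r>R/2$. Consider the part of $W$ with $R/2<r\le4R$, and let $\zeta_l$ be $R^{1-H}$ times its Lipschitz constant on $[-2R,2R]$. By scaling the $\zeta_l$ are iid. As suprema of continuous Gaussian processes they have all exponential moments. The Lipschitz constant of $W^R$ on $[-2R,2R]$ is at most $R^{H-1}\xi_l$, where

$$\xi_l=\sum_{l'\ge l}8^{-(1-H)(l'-l)}\zeta_{l'}.$$

A sum of $n_0$ consecutive $\xi_l$ is a combination of the $\zeta_{l'}$ with bounded nonnegative coefficients of total size $O(n_0)$. By Jensen's inequality its exponential moment is at most $e^{Cn_0}$. Call $l$ *good* if $\xi_l\le C_1$. For large $C_1$, at least half of $n_0$ consecutive levels are good with probability at least $1-e^{-n_0}$.

On $R\le|t|\le2R$, the process $W_R$ uses only the noise in

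$$\mathcal R_l=\{R/2\le|u|\le5R/2,\ r\le R/2\}.$$

These regions are disjoint. Let $\mathcal F_l$ be generated by the noise outside $\bigcup_{l'\le l}\mathcal R_{l'}$; these $\sigma$-fields increase as $l$ decreases. Let $J^{(l)}$ count the accepted pairs in $(R,2R]^2$. Then $\xi_l$ and $W^R$ are $\mathcal F_l$-measurable, the noise in $\mathcal R_l$ is independent of $\mathcal F_l$, and $J^{(l)}$ is $\mathcal F_{l-1}$-measurable. The constant $W_R(0)$ does not affect acceptance.

*Step 3: one scale.* Condition on $\mathcal F_l$ with $l$ good, and let $2R\le N$. Up to a constant, $\tilde S$ is $\Sigma^{1/2}W_R$ plus a fixed drift that is $CR^{H-1}$-Lipschitz on $[-2R,2R]$. For $p,q\in(R,2R]$ put $\Xi=W_R(p-1)-W_R(1-q)$. Its coordinates have variance of order $R^{2H}$. The first condition of Step 1 asks that $\Sigma^{1/2}\Xi$ lie in a $\delta$-ball at distance $O(R^H)$ from the origin. This has probability at least $cR^{-Q}$.

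The two increment paths of $W_R$ are independent. As $R\to\infty$ they converge in law in $C[0,1]$ to fractional Brownian motions, since $W^R\to0$ locally uniformly in probability. By stationarity, the covariance of an increment with $\Xi$ is, coordinatewise and up to sign, half the variance of the increment. The regression coefficients of the increments on $\Xi$ are therefore $O(R^{-2H})$.

The residual paths are independent of $\Xi$ and have the same limit. When $|\Xi|\le CR^H$, they differ from the increment paths by $O(R^{-H})$. The drift contributes $O(R^{H-1})$. Fractional Brownian motion has full support among continuous paths starting at zero. So for $R\ge R_0$, all conditions of Step 1 hold with conditional probability at least $cR^{-Q}$.

Thus $\mathbb E(J^{(l)}\mid\mathcal F_l)\ge cR^{2-Q}$. Lemma A.2(ii) gives $\mathbb E\{(J^{(l)})^2\mid\mathcal F_l\}\le CR^{2(2-Q)}$. By the Paley–Zygmund inequality, $\mathbb P(J^{(l)}>c_2R^{2-Q}\mid\mathcal F_l)\ge c_3>0$ at good levels.

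*Step 4: conclusion.* Use the $n_0$ levels with $\max\{R_0,(y/c_2)^{1/(2-Q)}\}\le R\le N/2$. Their number is at least $c\log(N^{2-Q}/y)-C$. If $J\le y$, the event of Step 3 fails at all of them. The product over the good levels of $1\{\text{failure}\}/(1-c_3)$ has mean at most 1, by successive conditioning. Hence $\mathbb P(J\le y)\le e^{-n_0}+(1-c_3)^{n_0/2}$. ∎

### A.3. Proof of Theorem 2.1(i)

**The case $Q<2$.** For later use we allow $1\le\omega\le\log n$. Then $k_{\min}\le k_l\le n$ for large $n$, and the numbers of blocks satisfy

$$N_l\asymp\omega^2n/\bar k(b_l)\ge2^{l^*-l}.$$

Put $\kappa=2-Q$ if $Q>1$. If $Q\le1$, fix any $\kappa\in(\frac{2\beta}{2\beta+1},1)$. In both cases $G_N/N^{2-Q}\le CN^{-\kappa}$. Define

$$\rho(b)^2=b^{2\beta}\{\bar k(b)/n\}^\kappa\asymp n^{-\kappa}b^{2\beta-(2\beta+1)\kappa}+(nm)^{-\kappa}b^{2\beta-(2\beta+2)\kappa}.\tag{A.5}$$

We have $\rho(b_*)=b_*^\beta$. If $Q>1$, then $\rho(h)=h^{\beta+1/H-d/2}$. If $Q\le1$, both exponents of $b$ are negative, so $\rho(h)\le C\rho(b_*)$. In all cases $\rho(h)+\rho(b_*)\le Cr_n$.

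Suppose first that $Q$ is not critical. Then neither exponent in (A.5) is zero, and both terms are nonconstant geometric sequences along $b_l$. For a small fixed $\theta>0$ and $\varepsilon_l=\varepsilon2^{-\theta\min(l,\,l^*-l)}$ it follows that

$$\sum_l\rho(b_l)/\varepsilon_l\le Cr_n/\varepsilon,\qquad\sum_l\varepsilon_l^{c_0}\le C\varepsilon^{c_0}.$$

Fix an integer $l_1$. Let $\Omega$ be the event that

* for every $l$, either $J_l=0$ or $J_l\ge\varepsilon_lN_l^{2-Q}$; and
* $J_l\ge1$ for all $l\le l^*-l_1$.

By Lemma A.4, $\mathbb P(\Omega^c)\le C\varepsilon^{c_0}+C2^{-cl_1}$, which can be made arbitrarily small. Since $l^*\to\infty$, the second requirement covers $l=0$. On $\Omega$, the third term of (A.1) is thus at most $C2^{\beta l_1}b_*^\beta$.

Apply Lemma A.3 to $f_l$. We have $F\le Cb_l^\beta$ at every level: from the sup norm if $l\ge1$, and from $(k_0/n)^H\le Ch$ if $l=0$. Also $v(b_l)/k_l\le\omega^2b_l^{2\beta}$. Therefore

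$$\mathbb E\,1_\Omega\Big\{\sum_iw_i^lf_l(S_i)\Big\}^2\le\frac{C\omega^{-2\kappa}\rho(b_l)^2}{\varepsilon_l^2},\qquad\mathbb E\,1_\Omega\,\bar w_l^2v(b_l)\le\frac{C\omega^{2-2\kappa}\rho(b_l)^2}{\varepsilon_l^2}.$$

Summing the square roots over $l$ and using Lemma A.1 gives

$$\hat\tau-\tau(x_0)=\sum_i(\Lambda_i-\mathbb E_S\Lambda_i)+O_p(r_n),\qquad\Theta:=\sum_l\bar w_l\,v(b_l)^{1/2}=O_p(\omega^{1-\kappa}r_n).\tag{A.6}$$

The centered sum has conditional standard deviation at most $C\Theta$. Taking $\omega=1$ proves the claim.

If $Q$ is critical, (A.5) still gives $\rho(b_l)\le Cr_n$ for every $l$. The same argument with $\varepsilon_l=\varepsilon(l^*+1)^{-1/c_0}$ loses the factor $(l^*+1)^{1+1/c_0}$, a power of $\log n$.

**The case $Q\ge2$.** Here $k\to\infty$ and $k/n\to0$. In the units of Section A.2, $\tilde S-\tilde S(0)$ converges in law in $C[-1,1]$ to $\Sigma^{1/2}W$.

The monomials of degree at most $\nu$ in this limit and the function $1\{t>0\}$ are almost surely linearly independent in $L^2[-1,1]$. Indeed, continuity forces the coefficient of the indicator in any linear relation to vanish. Next, evaluate the monomials at as many distinct nonzero times as there are monomials. The determinant is a nonzero polynomial in a nondegenerate Gaussian vector, so it is almost surely nonzero.

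The normalized Gram matrices are Riemann sums and converge in law. Hence $k^{-1}\sum_i(D_i^\perp)^2$ has a strictly positive limit in law. It follows that $\sum_i|w_i^0|=O_p(1)$ and $\|w^0\|_2^2=O_p(1/k)$. The factor values in the window have diameter $O_p(h)$, so $\sum_iw_i^0f_0(S_i)=O_p(h^\beta)$.

Apply Lemma A.1 on an event of probability close to one on which $\sum_i|w_i^0|$ is bounded. The error is $O_p(h^\beta+\{v(h)/k\}^{1/2})=O_p(h^\beta)$. ∎

### A.4. Proof of Theorem 2.1(ii)

We use the submodel with $V=0$ and independent uniform $U_{ij}$ and $Z_i$. The errors are $e_{ij}=\xi_i+\epsilon_{ij}$ with independent standard normal terms. Let

$$\chi_b(u,z)=\begin{cases}\chi((z-z_0)/b),&mb\ge1,\\ \chi((u-u_0)/b)\,\chi((z-z_0)/b),&mb<1.\end{cases}$$

Shift the means on day $i$ by $t_i\chi_b(x_{ij})$. In the first case this is a shift of $\xi_i$, and in the second a shift of the $\epsilon_{ij}$. Given $S$, the Kullback–Leibler divergence is therefore at most

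$$C\min(b,mb^2)\sum_it_i^2\le C\sum_it_i^2/v(b).\tag{A.7}$$

It suffices to find two priors, one with $\tau\equiv0$ and one with $\tau(x_0)=t$, whose data laws are within $\eta$ in total variation (Tsybakov, 2009, Ch. 2). We do this for each term of $r_n$.

For the first term, take $\mu=0$ and compare $\tau=0$ with $\tau=cb_*^\beta\chi_{b_*}$. By (A.7) the divergence is at most $Cc^2$, and Pinsker's inequality applies.

For the second term we need a function of the factors that imitates $D_i$. Let $B_{la}(s)=B(2^ls-a)$, $a\in\mathbb Z^d$, where $B$ is the tensor product cardinal B-spline of degree $\lceil\beta\rceil+1$. At each level these functions form a nonnegative partition of unity. By the subdivision formula, a level-$l$ spline is also a level-$(l+1)$ spline. Each new coefficient is a convex combination of the coefficients of its *parents*, whose supports contain its own. Each parent has boundedly many children. Put $\mathcal J_l=2^{l(2-Q)/H}$ if $Q<2$ and $\mathcal J_l=l+1$ otherwise.

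**Lemma A.5 (Separating function).** *Let $2^{\bar l/H}\le n$. There is an $S$-measurable function $\varphi=\sum_{l=0}^{\bar l}\sum_ac_{la}B_{la}$ with $|c_{la}|\le1$ such that*

$$\mathbb E\#\{a:c_{la}\ne0\}\le C\mathcal J_l,\qquad\mathbb E\#\{i:\varphi(S_i)\ne D_i\}\le Cn2^{-\bar l/H}\mathcal J_{\bar l}.$$

*Moreover, $\varphi$ is a level-$\bar l$ spline with coefficients in $[0,1]$.*

**Proof.** Say that an index is of *type A* if its support meets $S([0,1])$ but not $S([-1,0])$. Define *type B* conversely, and call the index *mixed* if its support meets both sets.

At level 0, give coefficient 1 to type A and 0 to all other indices. To pass to the next level, subdivide, and then reset the coefficients of type A to 1 and those of type B to 0. Let $c_{0a}$ be the initial coefficients, let $c_{la}$ for $l\ge1$ be the changes, and let $\varphi$ be the final spline.

The parents of a type A index are of type A or mixed, and likewise for type B. So only children of mixed indices are changed. Also $\varphi(S_i)=D_i$ unless $S_i$ lies in the support of a mixed index of level $\bar l$. The expected number of nonzero $c_{0a}$ is bounded, because the diameter of the path has all moments.

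To count the mixed indices of level $l$, cut each period into $N=\lceil2^{l/H}\rceil$ equal intervals. Rescale so that the intervals have length 1 and the path is again $\Sigma^{1/2}W$. The supports then have diameter of order 1. For intervals $p$ and $-q$, let $O$ be the sum of the two oscillations of the path, and let $\Xi=\Sigma^{1/2}\{W(p)-W(-q)\}$. The number of supports meeting both pieces of the path is at most

$$C(1+O)^d\,1\{|\Xi|\le C+O\}.\tag{A.8}$$

The regression coefficients on $\Xi$ of increments within these intervals are at most $(p+q)^{-H}$ in absolute value. So $O\le\tilde O+C(p+q)^{-H}|\Xi|$, where the residual oscillation $\tilde O$ is independent of $\Xi$ and has uniformly bounded moments. For large $p+q$, the event in (A.8) implies $|\Xi|+O\le C(1+\tilde O)$. The mean of (A.8) is then at most

$$C\,\mathbb E(1+\tilde O)^{2d}\,(p+q)^{-Q}\le C(p+q)^{-Q}.$$

For bounded $p+q$ the last bound is trivial.

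Summing over $p,q\le N$ gives $C\mathcal J_l$. This bounds the expected number of mixed indices. It also bounds the expected number of intervals on which the path meets a mixed support. Each interval contains at most $Cn2^{-l/H}$ days. ∎

Take $\bar l=\lfloor\log_2(1/h)\rfloor$, so that $2^{\bar l/H}\le n/\bar k(h)\le n$. Under both hypotheses draw

$$\mu(x,s)=\chi_h(x)\sum_{l=0}^{\bar l}\alpha_l\sum_a\vartheta_{la}B_{la}(s).$$

The $\vartheta_{la}$ are iid with density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$ and are independent of $S$. The amplitudes are

$$\alpha_l=c_1h^\beta(\mathcal J_l/\mathcal J_{\bar l})^{1/4}\quad(Q<2),\qquad\alpha_l=c_1h^\beta/(\bar l+1)\quad(Q\ge2).$$

Since $2^l\le1/h$, every draw has $\|\mu\|_\beta\le Ch^{-\beta}\sum_l\alpha_l\le L$ for small $c_1$. We compare $\tau=0$ with $\tau=t\chi_h$, which is admissible for $t\le ch^\beta$.

Condition on $S$. Introduce an intermediate law in which $\tau=t\chi_h$ and each $\vartheta_{la}$ is shifted by $-tc_{la}/\alpha_l$. This law is used only in the triangle inequality and need not be admissible.

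The square root of the prior density has a square integrable derivative, and squared Hellinger distance is subadditive over products. So the intermediate law is within $Ct(\sum_{l,a}c_{la}^2/\alpha_l^2)^{1/2}$ of the alternative in total variation. It differs from the null law by the mean shift $t\{D_i-\varphi(S_i)\}\chi_h(x_{ij})$, to which (A.7) applies for each draw of $\vartheta$.

Now average over $S$, using Lemma A.5 and $nh^{1/H}/v(h)=h^{-2\beta}$. The total variation distance between the two hypotheses is at most

$$Ct\Big(\sum_l\mathcal J_l/\alpha_l^2+h^{-2\beta}\mathcal J_{\bar l}\Big)^{1/2}\le\begin{cases}Ct\,h^{-\beta-1/H+d/2},&Q<2,\\ Ct\,h^{-\beta}\log^2n,&Q\ge2.\end{cases}$$

Choosing $t$ as a small multiple of $h^{\beta+1/H-d/2}$ or of $h^\beta/\log^2n$, respectively, completes the proof. ∎

**Proof of the claim in Section 4.1.** Let $H=1/2$, $d=3$ and $\beta=2$. Let $b$ solve $nb^5=v(b)$, so that $b^2\asymp n^{-1/3}+(nm)^{-2/7}$. Take $\varphi$ from Lemma A.5 with $2^{-\bar l}\asymp b$, and let $t=cb^2$. By the last assertion of the lemma, $(\mu,\tau)=(-t\chi_b\varphi,\,t\chi_b)$ obeys the norm bounds of A5 for each path. By (A.7), its conditional divergence from $(\mu,\tau)=(0,0)$ has mean at most $Ct^2nb/v(b)=Cc^2$. Markov's inequality finishes the proof. ∎

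### A.5. Proof of Theorem 2.2

(i) Use the submodel of Section A.4. Choose $C_2$ with $\mathbb P(\sup_t|S^{(1)}(t)|>C_2)\le\eta/4$. For a small $a>0$ there is an admissible $\mu$ with $\mu(x,s)=as_1$ whenever $|s_1|\le C_2$. We compare $\tau\equiv0$ with $\tau\equiv t$.

Replacing $\mu$ by the linear function changes each law by at most $\eta/4$ in total variation. The data are then a randomization of the Gaussian vector $(aS_i^{(1)}+\tau D_i+\xi_i)_i$.

Let $\phi$ be smooth and zero on $(-\infty,0]$, rise to 1 on $[0,\delta]$ along a rescaled fixed profile, equal 1 on $[\delta,1]$, and return to zero on $[1,2]$. Then $|\hat\phi(\lambda)|\le C|\lambda|^{-1}(1+\delta|\lambda|)^{-2}$. By Lemma A.2(i) with $R=\infty$, shifting $aS_i^{(1)}$ by $t\phi(i/n)$ costs a divergence of at most $Ct^2a^{-2}\delta^{-2H}$. Shifting $\xi_i$ by $t\{D_i-\phi(i/n)\}$ costs at most $t^2n\delta$. Take $\delta=n^{-1/(2H+1)}$ and $t=cn^{-H/(2H+1)}$, with $c$ small depending on $\eta$.

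(ii) Use (2.1) with a small fixed $b_0$ and the largest $l^*$ such that $b_{l^*}\ge h$. Each resolution gets its own event window:

$$w_i^l=\frac{\operatorname{sign}(i)}{k_l}\,1\{|i|\le k_l\},\qquad k_l=\lceil n\delta_l\rceil,\qquad\delta_l=\Big\{\frac{v(b_l)}{nb_l^{2\beta-2}}\Big\}^{1/(2H+1)}.$$

Here $1/n\le\delta_l\le h^{1/H}\le1$. The weights sum to zero, and $f_l$ is $Cb_l^{\beta-1}$-Lipschitz. By Lemma A.1 and $v(b)\le2b^{-2}$, level $l$ contributes a mean absolute error of at most

$$Cb_l^{\beta-1}\delta_l^H+C\Big\{\frac{v(b_l)}{n\delta_l}\Big\}^{1/2}\le Cb_l^{(\beta-1-2H)/(2H+1)}\,n^{-H/(2H+1)}.$$

The sum over $l$ is geometric if $\beta>1+2H$, and has $O(\log n)$ equal terms if $\beta=1+2H$. In both cases the remainder is $O_p(h^\beta)=O_p(n^{-H/(2H+1)})$. ∎

### A.6. Proof of Theorem 3.1

In this range both exponents in (A.5) are positive, so $r_n\asymp\rho(h)$. Put $s_n=\omega^{1-\kappa}r_n$, where $1-\kappa=Q-1>0$, and put $s^2=\sum_i\operatorname{Var}(\Lambda_i\mid S)$. By (A.6),

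$$\hat\tau-\tau(x_0)=\sum_i(\Lambda_i-\mathbb E_S\Lambda_i)+o_p(s_n),\qquad s\le C\Theta=O_p(s_n).$$

*Lower bound on $s$.* Write $\Lambda_i=\sum_j\lambda_{ij}Y_{ij}$. The coefficient $\lambda_{ij}$ is a function of $(S,x_{ij})$ and vanishes unless $|x_{ij}-x_0|_\infty\le2h$. The kernels reproduce constants, so $\mathbb E_S\sum_j\lambda_{ij}=w_i^0$. The Cauchy–Schwarz inequality gives

$$(w_i^0)^2\le Cmh^2\,\mathbb E_S\sum_j\lambda_{ij}^2,\qquad(w_i^0)^2\le Ch\,\mathbb E_S\Big(\sum_j\lambda_{ij}\Big)^2.$$

By A6, $s^2\ge cv(h)\|w^0\|_2^2$. With probability tending to one $J_0\ge1$. The weights after the event then sum to 1 and sit on at most $k_0J_0$ days, so $s^2\ge cv(h)/(k_0J_0)$. Since $J_0=O_p(N_0^\kappa)$ by Lemma A.3, we get $s_n/s=O_p(1)$. In particular $\Theta/s=O_p(1)$.

*Normality.* From (A.2) and A6,

$$\mathbb E_SR_i(b)^4\le Cm^{-4}b^{-8}\,b\,\{mb+(mb)^4\}\le Cv(b)^3.$$

By (A.3), $\sum_i(w_i^l)^4\le\bar w_l^4/k_l$. Moreover $v(b_l)/k_l\le\omega^2h^{2\beta}\to0$. Minkowski's inequality yields

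$$\sum_i\mathbb E_S\Lambda_i^4\le C\omega^2h^{2\beta}\,\Theta^4=o_p(s^4).\tag{A.9}$$

Lyapunov's theorem, applied conditionally on $S$, gives $\{\hat\tau-\tau(x_0)\}/s\to N(0,1)$ in law.

*Variance estimation.* We have $\sum_i(\mathbb E_S\Lambda_i)^2\le C(\sum_l\bar w_l)^2\le C\Theta^2/v(h)=o_p(s^2)$. Together with (A.9) and Chebyshev's inequality, this gives $\sum_i\Lambda_i^2/s^2\to1$ in probability.

Given $S$ and the record of day $i$, the root mean square of $\|\hat M_P(x)-M_P(x)\|$ is at most $Cb_*^\beta+C/(nb_*^2)$. This tends to zero because $\beta\ge1$. Arguing as for (A.2), we obtain $\mathbb E_S\{\hat R_i(b_l)-R_i(b_l)\}^2=o(1)\,v(b_l)$, uniformly in $i$ and $l$. Hence $\{\sum_i(\hat\Lambda_i-\Lambda_i)^2\}^{1/2}=o_p(\Theta)=o_p(s)$, and $\hat s/s\to1$ in probability. ∎
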